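# Strong Convergence for Mixed Equilibrium Problems and Infinitely Many Nonexpansive Mappings with Step Sizes beyond 2α

Claude

*Autonomous unpublished manuscript*

We study the viscosity scheme of Joomwong (2010) for a common solution of a mixed equilibrium problem, a variational inequality for an $\alpha$-inverse-strongly monotone mapping, and infinitely many fixed point problems in a Hilbert space. Its convergence theorem keeps the step sizes $\lambda_n$ below $2\alpha$. Assuming that a common solution exists and that the parameters do not degenerate, we prove strong convergence for $\lambda_n\le(2+s_n(1-s_n))\alpha$, where $s_n$ is the inner weight of the scheme. No larger bound depending only on $s_n$ and $\alpha$ is valid. Steps of arbitrary length $L\alpha$, even an unbounded sequence of them, may also be inserted, provided that each follows at least $c_0L^8$ short steps during which the viscosity weights and the changes in the parameters are small enough. The exponent $8$ is optimal.

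## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. Given $\Theta:C\times C\to\mathbb R$ and a proper function $\varphi:C\to\mathbb R\cup\{+\infty\}$, the mixed equilibrium problem [1] asks for $x^*\in C$ with
$$\Theta(x^*,y)+\varphi(y)\ge\varphi(x^*),\quad\forall y\in C.\tag{1.1}$$
We write $\mathrm{MEP}(\Theta,\varphi)$ for its solution set. For $A:C\to H$, the set $\mathrm{VI}(A,C)$ consists of the solutions $x^*\in C$ of the variational inequality
$$\langle Ax^*,y-x^*\rangle\ge0,\quad\forall y\in C.\tag{1.2}$$
The mapping $A$ is $\alpha$-inverse-strongly monotone, where $\alpha>0$, if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ on $C$. It is then $(1/\alpha)$-Lipschitz. A $1$-Lipschitz mapping $T$ is called nonexpansive, and $F(T)$ is its fixed point set.

In 2007, Yao and Yao [2] approximated a point of $F(T)\cap\mathrm{VI}(A,C)$ by an iteration that applies $P_C(I-\lambda_nA)$ twice in each step. Plubtieng and Punpaeng [3] added an equilibrium problem. An infinite family of nonexpansive mappings $T_n:C\to C$ can be handled by the $W$-mappings [4], which are built from weights $t_n\in(0,1)$ by
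$$U_{n,n+1}=I,\qquad U_{n,i}=t_iT_iU_{n,i+1}+(1-t_i)I\quad(i=n,\dots,1),\qquad W_n=U_{n,1}.\tag{1.3}$$

Zhao and He [5] combined these ideas. Joomwong [6] extended their method to problem (1.1) and to a viscosity term $f$ in the sense of [7]:
$$\begin{gathered}
\Theta(u_n,y)+\varphi(y)-\varphi(u_n)+\frac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0,\quad\forall y\in C,\\
y_n=s_nP_C(u_n-\lambda_nAu_n)+(1-s_n)x_n,\\
x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nW_nP_C(y_n-\lambda_nAy_n).
\end{gathered}\tag{1.4}$$
By [6, Theorem 3.1], $\{x_n\}$ converges strongly to a point of
$$\Omega=\bigcap_{n=1}^\infty F(T_n)\cap\mathrm{VI}(A,C)\cap\mathrm{MEP}(\Theta,\varphi)$$
if $\Omega\ne\emptyset$, $f$ is a contraction, $\Theta$ and $\varphi$ satisfy the assumptions of Section 2, and
$$\begin{gathered}
\alpha_n+\beta_n+\gamma_n=1,\quad\alpha_n\to0,\quad\textstyle\sum\alpha_n=\infty,\quad0<\liminf\beta_n\le\limsup\beta_n<1,\\
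0<\liminf s_n\le\limsup s_n<\tfrac12,\quad\liminf r_n>0,\quad\sup t_n<1,\\
|s_{n+1}-s_n|+|r_{n+1}-r_n|+|\lambda_{n+1}-\lambda_n|\to0,\quad0<\inf\lambda_n\le\sup\lambda_n<2\alpha.
\end{gathered}\tag{1.5}$$

Some of these conditions are now known to be unnecessary. The abstract theorem of Aoyama and Kohsaka [8] needs no control of successive differences. Very recently, Sulaver [9] treated a closely related scheme with oscillating parameters and arbitrary $t_n\in(0,1)$. There too, each step size stays below twice the constant of inverse strong monotonicity. The reason is that $I-\lambda A$ need not be nonexpansive for $\lambda>2\alpha$.

Two ways past this limit are known in other settings. The forward–backward method admits $\lambda<4\alpha$ if it is damped by a factor smaller than $2-\lambda/(2\alpha)$; see Giselsson and Moursi [10] and Bartz, Dao, and Phan [11]. That gain disappears with the damping. For the minimization of a single convex objective, occasional long steps are admissible and even accelerate convergence [12–14]. Those arguments use function values, which are not available for (1.4).

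In this paper we prove strong convergence of (1.4), with no change in the scheme, for step sizes beyond $2\alpha$. Put
$$\Lambda(s)=2+s(1-s)=(1+s)(2-s),\qquad\Lambda_0(s)=\frac{2(1+s)}{1+s^2}.$$
Under the assumptions of [6] on the data and the nondegeneracy conditions (i)–(iv) of Theorem 3.1, we obtain the following.

1. Every step may be as long as $\Lambda(s_n)\alpha$. This is the best bound depending only on $s_n$ and $\alpha$ (Theorems 3.1 and 3.2). Without the equilibrium problem the threshold is $\Lambda_0(s_n)\alpha$, whose maximum is $(1+\sqrt2)\alpha$; here we require the steps to stay uniformly below the threshold (Corollary 3.6).

2. No upper bound is needed for isolated steps. A step of length $L\alpha$ is admissible after $c_0L^8$ steps that are uniformly shorter than $2\alpha$, subject to the smallness condition (3.1). For periodic schedules, the longest step that is admissible for all data after $K$ short steps has exact order $K^{1/8}\alpha$ (Theorem 3.3 and Corollary 3.4).

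Theorem 3.1 contains the main theorems of [5, 6]. The results concern convergence, and we do not claim that long steps are faster. We also do not determine the largest constant step for prescribed $\beta_n$ and $t_n$, where damping as in [10, 11] may give more than $\Lambda(s)\alpha$.

The two main tools are Lemmas 2.5 and 2.6. The first combines quadratic inequalities into a sum of squares, as in performance estimation [15, 16]. The second bounds the residuals at the end of a run of short steps by the progress made during that run. The last part of the convergence proof is a version of a standard argument; see [8, 17].

## 2. Preliminaries

We fix $\eta\in(0,1/2)$. The notation $X\lesssim Y$ means that $X\le MY$ for a constant $M$ depending only on $\eta$.

The metric projection $P_C$ is firmly nonexpansive, and
$$\langle x-P_Cx,z-P_Cx\rangle\le0,\quad\forall x\in H,\ z\in C.\tag{2.1}$$
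Let $A:C\to H$ be $\alpha$-inverse-strongly monotone, and put $Q_\lambda=P_C(I-\lambda A)$ for $\lambda>0$. Then $F(Q_\lambda)=\mathrm{VI}(A,C)$. Firm nonexpansiveness of $P_C$ gives
$$\begin{aligned}\|Q_\lambda z-Q_\lambda z'\|^2\le{}&\|z-z'\|^2-\lambda(2\alpha-\lambda)\|Az-Az'\|^2\\&-\|(z-Q_\lambda z)-(z'-Q_\lambda z')-\lambda(Az-Az')\|^2.\end{aligned}\tag{2.2}$$

As in [6], we assume that $\varphi$ is proper, convex, and lower semicontinuous, and that for all $x,y,z\in C$:

(A1) $\Theta(x,x)=0$;

(A2) $\Theta(x,y)+\Theta(y,x)\le0$;

(A3) $\limsup_{t\to0^+}\Theta(tz+(1-t)x,y)\le\Theta(x,y)$;

(A4) $\Theta(x,\cdot)$ is convex and lower semicontinuous.

We also assume one of the following:

(B1) for all $x\in H$ and $r>0$, there are a bounded set $B\subset C$ and a point $y\in C$ with $\varphi(y)<\infty$ such that $\Theta(z,y)+\varphi(y)+\frac1r\langle y-z,z-x\rangle<\varphi(z)$ for all $z\in C\setminus B$;

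(B2) $C$ is bounded.

**Lemma 2.1** (see [6, Lemma 2.4] and [18]). *For $x\in H$ and $r>0$, exactly one point $z=J_rx$ of $C$ satisfies*
$$\Theta(z,y)+\varphi(y)+\frac1r\langle y-z,z-x\rangle\ge\varphi(z),\quad\forall y\in C.$$
*The mapping $J_r$ is firmly nonexpansive, and $F(J_r)=\mathrm{MEP}(\Theta,\varphi)$.*

**Lemma 2.2** (see [19, Chapter 4]). *If $T:C\to C$ is nonexpansive, then $F(T)$ is closed and convex. If $z_k\in C$, $z_k\rightharpoonup z$, and $z_k-Tz_k\to0$, then $z\in F(T)$.*

The next estimates are well known.

**Lemma 2.3.** *For $x\in C$ and $r,r'>0$,*
$$\|J_rx-J_{r'}x\|\le\Big|1-\frac r{r'}\Big|\,\|x-J_{r'}x\|,\qquad\|Q_rx-Q_{r'}x\|\le\Big|1-\frac r{r'}\Big|\,\|x-Q_{r'}x\|.$$

*Proof.* Put $d=x-J_rx$ and $d'=x-J_{r'}x$. Test each of the two defining inequalities at the other point, add them, and use (A2). This gives $\langle d-d',d/r-d'/r'\rangle\le0$, that is, $\|d-d'\|^2\le(r/r'-1)\langle d-d',d'\rangle$. For $Q$, the same inequality follows from (2.1), because the terms containing $Ax$ cancel. □

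**Lemma 2.4** (compare [9, Theorem 3.1]). *Let $0<t_i\le1-\eta$ for all $i$, let $p\in\bigcap_iF(T_i)$ and $v\in C$, and put $\delta=\|v-p\|^2-\|W_nv-p\|^2$. Then*

(1) $\|v-W_nv\|^2\le\delta/\eta$;

(2) $\|v-T_iv\|^2\le M_i\delta$ *for $i<n$, where $M_i$ depends only on $t_1,\dots,t_{i+1}$;*

(3) $\|W_nv-W_mv\|^2\le(1-\eta)^m\delta/\eta$ *for $m\le n$.*

*Proof.* Put $h_i=T_iU_{n,i+1}v-v$, $\pi_i=t_1\cdots t_i$, and $\delta_i=\|v-p\|^2-\|U_{n,i}v-p\|^2$. Expanding the square in (1.3) gives $\delta_i\ge t_i\delta_{i+1}+t_i(1-t_i)\|h_i\|^2$. Hence
$$\delta\ge\sum_{i=1}^n\pi_i(1-t_i)\|h_i\|^2.$$
It remains to observe that $W_nv-v=t_1h_1$, that $\|v-T_iv\|\le\|h_i\|+\|h_{i+1}\|$, and that for $m<n$
$$\|W_nv-W_mv\|\le\pi_m\|U_{n,m+1}v-v\|=\pi_{m+1}\|h_{m+1}\|.\qquad\square$$

The following lemma treats the two projection steps of (1.4) together. It depends on the fact that both steps use the same mapping $A$ and the same set $C$.

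**Lemma 2.5.** *Let $s\in[\eta,1-\eta]$, $\lambda>0$, and $p\in\mathrm{VI}(A,C)$. Let $x,u\in C$ satisfy $\langle x-u,u-p\rangle\ge0$, and put*
$$w=Q_\lambda u,\quad y=sw+(1-s)x,\quad v=Q_\lambda y,\quad\Psi=\|x-p\|^2-\|v-p\|^2.$$
*Suppose that either* (a) *$\lambda\le\Lambda(s)\alpha$, or* (b) *$u=x$ and $\lambda\le(\Lambda_0(s)-\eta)\alpha$. Then $\Psi\ge0$ and*
$$\|x-u\|^2+\|u-w\|^2+\|y-v\|^2+\lambda^2\|Au-Ap\|^2\lesssim\Psi+\|x-v\|^2.\tag{2.3}$$

*Proof.* Let $L=\Lambda(s)$ in case (a) and $L=\Lambda_0(s)$ in case (b). Put $\xi=s(1-s)$, $c=1-2/L$, and $\varepsilon=\alpha/\lambda-1/L\ge0$. Define
$$\begin{gathered}d=x-u,\quad a=\lambda(Au-Ap),\quad b=\lambda(Ay-Ap),\quad h=b-a,\\ m=u-a-w,\quad m'=y-b-v,\quad\sigma=x-w=d+a+m.\end{gathered}$$
Then $y-u=d-s\sigma$ and $v-w=(1-s)\sigma-b-m'$.

The function $\ell(\cdot)=\lambda\langle Ap,\cdot-p\rangle$ is nonnegative on $C$. By (2.1),
$$\langle m,w-p\rangle\ge\ell(w),\qquad\langle m,v-w\rangle\le\ell(v)-\ell(w),\qquad\langle m',v-p\rangle\ge\ell(v).$$
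Therefore, for every $\zeta\in[0,1]$,
$$\langle m,w-p\rangle\ge0,\qquad\langle m',v-p\rangle\ge\zeta\langle m,v-w\rangle.\tag{2.4}$$
Since $\lambda A$ is $(1/L+\varepsilon)$-inverse-strongly monotone, (2.4) gives
$$\begin{aligned}\|u-p\|^2-\|w-p\|^2&=2\langle a,u-p\rangle-\|a\|^2+\|m\|^2+2\langle m,w-p\rangle\\&\ge(2\varepsilon-c)\|a\|^2+\|m\|^2,\\
\|y-p\|^2-\|v-p\|^2&\ge(2\varepsilon-c)\|b\|^2+\|m'\|^2+2\zeta\langle m,v-w\rangle.\end{aligned}$$
We also have $\|x-p\|^2-\|u-p\|^2\ge\|d\|^2$, $\langle h,y-u\rangle\ge\|h\|^2/L$, and
$$\|x-p\|^2-\|y-p\|^2=s\big(\|x-p\|^2-\|w-p\|^2\big)+\xi\|\sigma\|^2.$$
Combining these relations, we get for every $\nu\ge0$
$$\Psi\ge\Phi+2\varepsilon\big(s\|a\|^2+\|b\|^2\big),\tag{2.5}$$
where
$$\begin{aligned}\Phi={}&s\|d\|^2+\xi\|\sigma\|^2-c\big(s\|a\|^2+\|b\|^2\big)+s\|m\|^2+\|m'\|^2\\&+2\zeta\langle m,(1-s)\sigma-b-m'\rangle-2\nu\langle h,d-s\sigma\rangle+\frac{2\nu}L\|h\|^2.\end{aligned}$$

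In case (a), $c(1+s)(2-s)=\xi$. Choose $\zeta=\xi$ and $\nu=c(2-s)$. Put $z=d+(1-s)\sigma$ and $\tilde h=\frac{1-s}{1+s}h$, and substitute
$$d=z-(1-s)\sigma,\qquad a=(2-s)\sigma-z-m,\qquad b=a+h.$$
All terms containing $\sigma$ cancel, and we are left with
$$\begin{aligned}\Phi=\|m'-\xi m\|^2+\frac s{2-s}\Big[&\|\tilde h\|^2-2\langle\tilde h,(1-s)z+(1+\xi)m\rangle+\|z\|^2\\&+2(1-s)^2\langle z,m\rangle+\big(1+(1-s)(2-s)(2-\xi)\big)\|m\|^2\Big].\end{aligned}$$
Completing the square in $\tilde h$ and then in $z$ yields
$$\begin{aligned}\Phi={}&\|m'-\xi m\|^2+\frac s{2-s}\|\tilde h-(1-s)z-(1+\xi)m\|^2\\&+s^2\|z-(1-s)m\|^2+s(1-s)^2(2-s)\|m\|^2.\end{aligned}$$
Hence $\Psi\ge0$ and $\|m\|^2+\|z\|^2+\|h\|^2+\|m'\|^2\lesssim\Psi$. Moreover,
$$x-v=s\sigma+b+m'=2\sigma-z-m+h+m',$$
so $\|\sigma\|^2\lesssim\Psi+\|x-v\|^2$. The vectors on the left of (2.3) are $d$, $a+m$, $b+m'$, and $a$. Each is a linear combination of $\sigma,z,h,m,m'$ with bounded coefficients, and (2.3) follows.

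In case (b), $d=0$ and $c(1+s)=\xi$. Choose $\zeta=1-s$ and $\nu=(1-s)/(1+s)$, and substitute $a=\sigma-m$ and $b=a+h$. Again $\sigma$ cancels, and
$$\Phi=\|m'-(1-s)m\|^2+\|m-\nu h\|^2.$$
Here $\varepsilon\ge\eta/L^2\ge\eta/6$. Thus (2.5) shows, in this order, that the squared norms of $a,b,h,m,m'$ are all $\lesssim\Psi$. This proves both assertions. □

The residual $\|x-Vx\|$ is known to decrease along a Krasnosel'skiĭ–Mann iteration (see [20] for rates). The residuals of the individual factors of $V$ need not decrease. The next lemma controls them.

**Lemma 2.6.** *Let $V:C\to C$, and let $D$ map $C$ into a normed space. Suppose that, for some $M>0$ and all $x,x'\in C$,*
$$\|Dx-Dx'\|^2\le M\big(\|x-x'\|^2-\|Vx-Vx'\|^2\big),\qquad\|x-Vx\|^2\le M\|Dx\|^2.\tag{2.6}$$
*Let $\xi_0\in C$ and $\xi_{j+1}=(1-\theta_j)\xi_j+\theta_jV\xi_j$ with $\theta_j\in(0,1]$. Then, for $K\ge1$,*
$$\|D\xi_K\|^2\le\frac{4(1+M^2)}{\sqrt K}\sum_{j=0}^{K-1}\|D\xi_j\|^2.$$

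*Proof.* Put $e_j=\xi_j-V\xi_j$, so that $\xi_{j+1}-\xi_j=-\theta_je_j$. By (2.6),
$$\frac1M\|D\xi_{j+1}-D\xi_j\|^2\le-2\theta_j\langle e_{j+1}-e_j,e_j\rangle-\|e_{j+1}-e_j\|^2\le\theta_j\big(\|e_j\|^2-\|e_{j+1}\|^2\big).$$
The last difference is therefore nonnegative. Summation gives, for $k<K$,
$$\sum_{j=k}^{K-1}\|D\xi_{j+1}-D\xi_j\|^2\le M\|e_k\|^2\le M^2\|D\xi_k\|^2.\tag{2.7}$$
Let $S=\sum_{j<K}\|D\xi_j\|^2$ and $l=\lfloor\sqrt K\rfloor$. There is $k\le\lfloor K/2\rfloor$ with $\|D\xi_k\|^2\le2S/K$. There is also $i\in\{K-l,\dots,K-1\}$ with $\|D\xi_i\|^2\le S/l\le2S/\sqrt K$. Since $K-l\ge\lfloor K/2\rfloor$, we have $i\ge k$. By (2.7) and the Cauchy–Schwarz inequality,
$$\|D\xi_K-D\xi_i\|^2\le lM^2\|D\xi_k\|^2\le2M^2S/\sqrt K.$$
The triangle inequality completes the proof. □

## 3. Main Results

We call an index $n$ *long* if $\lambda_n>\Lambda(s_n)\alpha$, and *ordinary* otherwise.

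**Theorem 3.1.** *For every $\eta\in(0,1/2)$ there is a constant $c_0=c_0(\eta)\ge1$ with the following property. Let $\Theta$ satisfy (A1)–(A4), let $\varphi$ be proper, convex, and lower semicontinuous, and let (B1) or (B2) hold. Let $A:C\to H$ be $\alpha$-inverse-strongly monotone, let $T_n:C\to C$ be nonexpansive, and assume that $\Omega\neq\emptyset$. Let $f:C\to C$ be a contraction. Suppose that $\alpha_n,\beta_n,\gamma_n,s_n\in[0,1]$, $\lambda_n,r_n>0$, and $t_n\in(0,1-\eta]$ satisfy:*

(i) $\alpha_n+\beta_n+\gamma_n=1$;

(ii) $\alpha_n\to0$ *and* $\sum_n\alpha_n=\infty$;

(iii) $\beta_n,s_n\in[\eta,1-\eta]$ *for all large $n$;*

(iv) $\lambda_n\ge\eta\alpha$ *and* $r_n\ge\eta$ *for all large $n$;*

(v) *for every sufficiently large long index $n$, there is an integer $K_n$ with $c_0(\lambda_n/\alpha)^8\le K_n<n$ such that $\lambda_j\le(2-\eta)\alpha$ for $n-K_n\le j<n$, and, along the long indices,*
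$$K_n\omega_n\to0,\quad\text{where}\quad\omega_n=\sum_{j=n-K_n}^{n-1}\alpha_j+\max_{n-K_n\le j<n}\Big(|s_j-s_n|+|r_j-r_n|+\frac{|\lambda_j-\lambda_{n-1}|}\alpha\Big).\tag{3.1}$$

*Then, for every $x_1\in C$, the sequence $\{x_n\}$ given by (1.4) converges strongly to the unique point $x^*$ with $x^*=P_\Omega f(x^*)$. Condition* (v) *is void if $\lambda_n\le(2+s_n(1-s_n))\alpha$ for all large $n$.*

*Proof.* The set $\Omega$ is closed and convex by Lemmas 2.1 and 2.2. Let $p=x^*$ be the fixed point of the contraction $P_\Omega f$. Then
$$\langle f(p)-p,z-p\rangle\le0,\quad\forall z\in\Omega.\tag{3.2}$$
All indices below are taken sufficiently large. In particular, $\alpha_j\le\eta/2$, so $\theta_j:=\gamma_j/(1-\alpha_j)$ lies in $[\eta/2,1-\eta]$. We have $u_j=J_{r_j}x_j$. Put
$$w_j=Q_{\lambda_j}u_j,\qquad v_j=Q_{\lambda_j}y_j,\qquad z_j=(1-\theta_j)x_j+\theta_jW_jv_j,$$
so that $x_{j+1}=\alpha_jf(x_j)+(1-\alpha_j)z_j$. Let $\rho<1$ be the coefficient of $f$, and set
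$$\begin{gathered}\kappa=(1-\rho^2)/2,\qquad G=\|f(p)-p\|,\qquad a_j=\|x_j-p\|^2,\\ \Delta_j=a_j-\|z_j-p\|^2,\qquad b_j=2\langle f(p)-p,x_{j+1}-p\rangle.\end{gathered}$$
From $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$ and convexity of the squared norm,
$$\begin{aligned}a_{j+1}&\le\|\alpha_j(f(x_j)-f(p))+(1-\alpha_j)(z_j-p)\|^2+\alpha_jb_j\\&\le(1-2\kappa\alpha_j)a_j-(1-\alpha_j)\Delta_j+\alpha_jb_j.\end{aligned}\tag{3.3}$$

*First, we estimate an ordinary step.* Let $j$ be ordinary and put $\delta_j=\|v_j-p\|^2-\|W_jv_j-p\|^2$. Then
$$\Delta_j=\theta_j\big(a_j-\|v_j-p\|^2\big)+\theta_j\delta_j+\theta_j(1-\theta_j)\|x_j-W_jv_j\|^2.$$
Firm nonexpansiveness of $J_{r_j}$ gives $\langle x_j-u_j,u_j-p\rangle\ge0$. By Lemmas 2.5(a) and 2.4(1), all three terms are nonnegative and $\|x_j-v_j\|^2\lesssim\Delta_j$. With (2.3) and (iv), we obtain
$$\begin{aligned}&\|x_j-u_j\|^2+\|u_j-w_j\|^2+\|y_j-v_j\|^2+\alpha^2\|Au_j-Ap\|^2\\&\qquad+\|x_j-v_j\|^2+\|v_j-W_jv_j\|^2+\delta_j\lesssim\Delta_j.\end{aligned}\tag{3.4}$$

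*Next, we estimate the residuals just before a long step.* Let $n$ be long and put $L=\lambda_n/\alpha$, $K=\lceil K_n/2\rceil$, and $m=n-K$. Then $K\ge c_0L^8/2$ and $m\ge n/2$. We call $\{m,\dots,n-1\}$ the *run* of $n$. A run consists of ordinary indices, so different runs are disjoint.

We freeze the parameters at $s=s_n$, $r=r_n$, and $\mu=\lambda_{n-1}\in[\eta\alpha,(2-\eta)\alpha]$. For $x\in C$, put
$$u=J_rx,\quad w=Q_\mu u,\quad y=sw+(1-s)x,\quad v=Q_\mu y,\tag{3.5}$$
and define
$$Vx=W_mv,\qquad Dx=\big(x-u,\ u-w,\ y-v,\ v-W_mv,\ \alpha(Au-Ap)\big)\in H^5.$$
These mappings satisfy (2.6) with $M$ depending only on $\eta$. Indeed, let primes denote the points (3.5) belonging to $x'$. The first inequality follows by combining (2.2), used twice, with
$$\begin{aligned}\|u-u'\|^2&\le\|x-x'\|^2-\|(x-u)-(x'-u')\|^2,\\
\|y-y'\|^2&\le s\|w-w'\|^2+(1-s)\|x-x'\|^2,\\
\|W_mv-W_mv'\|^2&\le\|v-v'\|^2-\frac{1-t_1}{t_1}\|(v-W_mv)-(v'-W_mv')\|^2.\end{aligned}$$
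The second follows from $x-Vx=s(x-u)+s(u-w)+(y-v)+(v-W_mv)$. In particular, $V$ is nonexpansive and $D$ is $\sqrt M$-Lipschitz.

Take $x=x_j$ in (3.5), with $j$ in the run. Lemma 2.3 gives
$$\begin{aligned}\|u-u_j\|&\le\frac{\omega_n}\eta\|x_j-u_j\|,&\|w-w_j\|&\le\|u-u_j\|+\frac{\omega_n}\eta\|u_j-w_j\|,\\
\|y-y_j\|&\le\|w-w_j\|+\omega_n\|w_j-x_j\|,\quad&\|v-v_j\|&\le\|y-y_j\|+\frac{\omega_n}\eta\|y_j-v_j\|.\end{aligned}$$
By (3.4), these four distances are $\lesssim\omega_n\sqrt{\Delta_j}$. Using also Lemma 2.4(3) and $\omega_n\le1$, we get
$$\|Dx_j\|^2\lesssim\Delta_j,\qquad\|Vx_j-W_jv_j\|^2\lesssim\big(\omega_n^2+(1-\eta)^m\big)\Delta_j.\tag{3.6}$$

Let $\xi_m=x_m$ and $\xi_{j+1}=(1-\theta_j)\xi_j+\theta_jV\xi_j$. Since $V$ is nonexpansive, for $m\le i\le n$ we have
$$\|x_i-\xi_i\|\le e:=\sum_{j=m}^{n-1}\big(\alpha_j\|f(x_j)-z_j\|+\|Vx_j-W_jv_j\|\big).$$
On the run, $\|f(x_j)-z_j\|\le2\sqrt{a_j}+G$. Hence (3.6) and the Cauchy–Schwarz inequality give
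$$e^2\lesssim\omega_n\sum_{j=m}^{n-1}\alpha_j(a_j+G^2)+K\big(\omega_n^2+(1-\eta)^m\big)\sum_{j=m}^{n-1}\Delta_j.\tag{3.7}$$
Lemma 2.6, applied to $\xi_m,\dots,\xi_n$, together with (3.6) and the Lipschitz continuity of $D$, yields
$$\|Dx_n\|^2\lesssim K^{-1/2}\Big(\sum_{j=m}^{n-1}\Delta_j+Ke^2\Big).\tag{3.8}$$
For $j$ in the run, put $\varepsilon_j=K\omega_n$ and
$$q_j=\tfrac14\Delta_j+\varepsilon_j\alpha_j(a_j+G^2),\qquad\Gamma_n=\sum_{j=m}^{n-1}q_j.$$
By (3.1) and $K\le n\le2m$, we have $K^2(\omega_n^2+(1-\eta)^m)\le1$ for large $n$. Since $L^4\le(2K/c_0)^{1/2}$, (3.7) and (3.8) imply
$$L^4\|Dx_n\|^2\lesssim c_0^{-1/2}\,\Gamma_n.\tag{3.9}$$

*Now we estimate the long step itself.* Take $x=x_n$ in (3.5) and put $d=\|Dx_n\|$. Then $u=u_n$, and Lemma 2.3 gives $\|u_n-w_n\|\le(\lambda_n/\mu)\|u-w\|\lesssim Ld$. Consequently,
$$\|y_n-u_n\|\lesssim Ld,\qquad\alpha\|Ay_n-Ap\|\le d+\|y_n-u_n\|\lesssim Ld.$$
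Two applications of (2.2) give
$$\|v_n-p\|^2-a_n\le\lambda_n^2\|Au_n-Ap\|^2+\lambda_n^2\|Ay_n-Ap\|^2\lesssim L^4d^2.$$
Since $Q_{\lambda_n}$ is $(1+L)$-Lipschitz, we also have $\|v_n-w_n\|\lesssim L^2d$. Thus $\|v_n-x_n\|\lesssim L^2d$, and
$$\|W_mv_n-x_n\|\le\|v_n-v\|+\|Vx_n-x_n\|\lesssim L^2d.$$
The implied constants here and in (3.9) depend only on $\eta$. We can therefore fix $c_0=c_0(\eta)$ so large that
$$\|v_n-p\|^2\le a_n+\tfrac14\Gamma_n,\qquad\|W_mv_n-x_n\|^2\le\Gamma_n.\tag{3.10}$$
The first inequality implies $-\Delta_n\le\Gamma_n/4$.

*Next, we obtain one recursion for all indices.* Put $\Gamma_j=\Delta_j$ for ordinary $j$, and $\varepsilon_j=0$ outside the runs. Then $\Gamma_j\ge0$ and $\varepsilon_j\to0$. For each run, define
$$R_m=0,\qquad R_{j+1}=(1-\kappa\alpha_j)R_j+q_j\quad(m\le j<n),$$
and put $R_j=0$ at all remaining indices. We claim that $E_j=a_j+R_j$ satisfies
$$E_{j+1}\le(1-\kappa\alpha_j)E_j-\tfrac14\Gamma_j+\alpha_j(b_j+\varepsilon_jG^2).\tag{3.11}$$
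For ordinary $j$, this follows from (3.3), since $\Delta_j\ge0$, $\alpha_j\le1/2$, and eventually $\varepsilon_j\le\kappa$. For a long index $n$, we have $R_{n+1}=0$ and
$$(1-\kappa\alpha_n)R_n\ge(1-\omega_n-\alpha_n)\Gamma_n\ge\tfrac12\Gamma_n.$$
So (3.11) follows from (3.3) and $-\Delta_n\le\Gamma_n/4$.

If $E_{j+1}>E_j$, then (3.11) forces $\alpha_j>0$ and $\kappa E_{j+1}\le2G\sqrt{E_{j+1}}+G^2$. Hence $\{E_j\}$ is bounded. So are $\{x_j\}$, $\{f(x_j)\}$, $\{z_j\}$, and $\{b_j\}$.

*Next, we show that*
$$j_k\to\infty\ \text{ and }\ \Gamma_{j_k}\to0\quad\Longrightarrow\quad\limsup_{k\to\infty}b_{j_k}\le0.\tag{3.12}$$
By (3.2), it suffices to prove that the weak cluster points of $\{x_{j_k+1}\}$ lie in $\Omega$. We may treat ordinary and long indices separately.

Suppose that the indices $j=j_k$ are ordinary. By (3.4), the differences $u_j-x_j$, $v_j-x_j$, and $x_{j+1}-x_j$ tend to zero. Lemmas 2.3 and 2.4(2) give
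$$\|x_j-J_\eta x_j\|\le2\|x_j-u_j\|\to0,\qquad\|u_j-Q_{\eta\alpha}u_j\|\le2\|u_j-w_j\|\to0,$$
and $v_j-T_iv_j\to0$ for every $i$. The assertion follows from Lemma 2.2.

Suppose that the indices $n=j_k$ are long. Then $\Delta_{n-1}\le4\Gamma_n\to0$, so the weak cluster points of $\{x_{j_k}\}$ lie in $\Omega$ by the preceding case. By (3.10) and Lemma 2.4(3),
$$\|W_nv_n-x_n\|\le\sqrt{\Gamma_n}+\eta^{-1/2}(1-\eta)^{m/2}\|v_n-p\|\to0.$$
Hence $x_{n+1}-x_n\to0$ along these indices, and (3.12) is proved.

*Finally, we show that $x_j\to p$.* Let $\epsilon>0$. By (3.12), there is $\tau>0$ such that $b_j\le\epsilon$ whenever $j$ is large and $\Gamma_j\le\tau$. If $j$ is large and $\Gamma_j>\tau$, then $\alpha_jb_j\le\Gamma_j/4$. In both cases, (3.11) eventually gives
$$E_{j+1}\le(1-\kappa\alpha_j)E_j+2\epsilon\alpha_j.$$
Since $\sum\alpha_j=\infty$, we get $\limsup E_j\le2\epsilon/\kappa$. As $\epsilon$ is arbitrary, $\|x_j-p\|^2\le E_j\to0$. □

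The next two theorems show that neither the function $\Lambda$ nor the exponent $8$ can be improved. In both, the data satisfy the assumptions of Theorem 3.1.

**Theorem 3.2.** *Let $\alpha>0$, $s\in(0,1)$, and $L>\Lambda(s)$, and put $s_n=s$ and $\lambda_n=L\alpha$. There are a constant weight $t_n=t\in(0,1)$, data on $C=H=\mathbb R^2$ with $\Omega=\{0\}$, and a point $x_1\ne0$ such that (1.4) gives $x_n=x_1$ for all $n$. This holds for all $r_n>0$ and all weights satisfying* (i). *If $L>\Lambda_0(s)$, one can take $\Theta=0$ and $\varphi=0$.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. For $\varepsilon>0$, put
$$\zeta=\frac{i\varepsilon}{1+i\varepsilon/L},\qquad k=-\frac{1-s}{2-s},\qquad u=\frac1{1+ik\varepsilon}.$$
Since $\operatorname{Re}\zeta=|\zeta|^2/L$, the mapping $Az=\zeta z/(L\alpha)$ is $\alpha$-inverse-strongly monotone, and $\mathrm{VI}(A,C)=\{0\}$. Let $\Theta=0$, and let $\varphi$ be the indicator function of the line $\mathbb Ru$. Then (B1) holds, $J_r$ is the orthogonal projection onto this line, and $J_r1=u$.

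Starting from $x=1$, the intermediate points of (1.4) are
$$w=(1-\zeta)u,\qquad y=sw+1-s,\qquad v=(1-\zeta)y.$$
With $c=1-2/L$, we have $|1-\zeta|^2=1+c|\zeta|^2$, $1-w=i(1+k)\varepsilon+O(\varepsilon^2)$, and $|y|^2=1-s+s|w|^2-s(1-s)|1-w|^2$. Therefore
$$|v|^2=1+\varepsilon^2\big[(1+s)c-sk^2-s(1-s)(1+k)^2\big]+o(\varepsilon^2).\tag{3.13}$$
The bracket equals $(1+s)c-s(1-s)/(2-s)$, which is positive because $L>\Lambda(s)$. Fix $\varepsilon$ with $|v|>1$. Then choose $t<1$ so close to $1$ that $|v^{-1}-1+t|\le t$.

Let $T_1z=t^{-1}(v^{-1}-1+t)z$, and let $T_j=I$ for $j\ge2$. These mappings are nonexpansive, $\Omega=\{0\}$, and $W_nv=1$ for every $n$. With $f\equiv1$ and $x_1=1$, we get $x_n=1$ for all $n$.

For the last assertion, take $k=0$ and $\varphi=0$. The bracket in (3.13) becomes $(1+s)c-s(1-s)$, which is positive for $L>\Lambda_0(s)$. □

**Theorem 3.3.** *Let $\alpha>0$, $\mu\in(0,2\alpha)$, and $s,t,\gamma\in(0,1)$. Let $\alpha_n\in[0,1)$ tend to zero, let $r_n>0$, and put*
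$$s_n=s,\qquad t_n=t,\qquad\beta_n=(1-\alpha_n)(1-\gamma),\qquad\gamma_n=(1-\alpha_n)\gamma.$$
*There are constants $c_1$ and $K_0$, depending only on $s,t,\gamma$, with the following property. Let $K\ge K_0$ be an integer, let $L\ge c_1K^{1/8}$, and put*
$$\lambda_n=L\alpha\ \text{ if }K+1\text{ divides }n,\qquad\lambda_n=\mu\ \text{ otherwise}.\tag{3.14}$$
*Then there are data on a finite-dimensional space $C=H$, with $\Theta=0$, $\varphi=0$, $f=0$, and $\Omega=\{0\}$, for which (1.4) has an unbounded orbit.*

*Proof.* Put $q=\gamma t$ and
$$Z=\{i\in\mathbb Z:|i-1-(K-1)q|\le\sqrt K\},\qquad N=\max Z.$$
For large $K$ we have $\min Z\ge1$ and $|Z|\le3\sqrt K$. Let $H=\mathbb R^{N+1}$, with coordinates $x(0),\dots,x(N)$ and the convention $x(i)=0$ for $i>N$. Let $e_0$ be the unit vector of coordinate $0$, and let $g=|Z|^{-1/2}\mathbf 1_Z$. Define $(T_1x)(i)=x(i+1)$, $T_j=I$ for $j\ge2$, and
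$$Ax=\frac1{2\alpha}\,x(0)_+\,e_0-\frac1{4\alpha}\big(-x(0)-\langle x,g\rangle\big)_+(e_0+g).$$
The mapping $\alpha A$ is the mean of the projections onto the rays spanned by $e_0$ and $-(e_0+g)$. It is therefore firmly nonexpansive, so $A$ is $\alpha$-inverse-strongly monotone. Since $F(T_1)=\{0\}$ and $A0=0$, we have $\Omega=\{0\}$.

All these mappings are positively homogeneous. Hence $x_n=\prod_{j<n}(1-\alpha_j)\,\tilde x_n$, where $\{\tilde x_n\}$ is generated by the steps
$$y=sQ_{\lambda_n}x+(1-s)x,\qquad v=Q_{\lambda_n}y,\qquad x^+=(1-\gamma)x+\gamma(1-t)v+qT_1v.$$
Put $R=2/(\gamma(1-t))$. We say that $x$ has *height* $h>0$ if all its coordinates are nonnegative and $h\le x(i)\le Rh$ for $i\in Z$. We claim that one period maps a vector of height $h$ to a vector of some height $h'\ge2h$.

On a nonnegative vector, $Q_\mu$ only multiplies coordinate $0$ by $1-\mu/(2\alpha)>0$. A step of length $\mu$ therefore preserves nonnegativity and satisfies
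$$x^+(0)\ge qx(1),\qquad x^+(i)=(1-q)x(i)+qx(i+1)\quad(i\ge1).$$
After $k$ such steps, coordinate $i\ge1$ equals $\mathbb E\,x(i+X_k)$, where $X_k$ is binomial with parameters $k$ and $q$.

Let $x$ have height $h$, and let $\hat x$ be the result of $K$ such steps. By Chebyshev's inequality,
$$\hat x(0)\ge qh\,\mathbb P(1+X_{K-1}\in Z)\ge\tfrac34qh,\qquad\max_{i\in Z}\hat x(i)\le Rh\,\mathbb P(X_K\le2\sqrt K)=O(h/K).$$
For $K\ge K_0$, it follows that $\hat x(i)\le h$ on $Z$ and $\langle\hat x,g\rangle\le\hat x(0)$.

Now apply the step of length $L\alpha$ to $\hat x$, with
$$c_1=\max\Big\{\frac8s,\Big(\frac{80}{sq\gamma(1-t)}\Big)^{1/2}\Big\}.$$
Then $y=\hat x-\frac12sL\,\hat x(0)e_0$. Since $sL\ge8$, we have $y(0)<0$ and
$$\zeta:=-y(0)-\langle y,g\rangle\ge\big(\tfrac12sL-2\big)\hat x(0)\ge\tfrac14sL\,\hat x(0).$$
Thus $v=y+\frac14L\zeta(e_0+g)$, and $v$ is nonnegative because $L\ge8$. On $Z$ we have $\bar h\le v(i)\le\bar h+h$, where
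$$\bar h=\frac{L\zeta}{4\sqrt{|Z|}}\ge\frac{sqL^2h}{40K^{1/4}}\ge\frac{2h}{\gamma(1-t)}.$$
The next iterate is therefore nonnegative, and its coordinates in $Z$ lie between $\gamma(1-t)\bar h$ and $2\bar h$. It has height $h'=\gamma(1-t)\bar h\ge2h$, as claimed.

Take $x_1=\mathbf 1_Z$. Since $\alpha_j\to0$,
$$\|x_{k(K+1)+1}\|\ge2^k\prod_{j=1}^{k(K+1)}(1-\alpha_j)\longrightarrow\infty\quad\text{as }k\to\infty.\qquad\square$$

Theorem 3.1 allows long steps to be inserted into any schedule covered by [6].

**Corollary 3.4.** *Let the data be as in Theorem 3.1, and let the parameters satisfy (1.5) with step sizes $\mu_n$. There is a constant $c_0$, depending only on $\alpha$ and the bounds in (1.5), with the following property. Let $L\ge2$, and let $S\subset\mathbb N$ be a set whose consecutive elements differ by more than $\lceil c_0L^8\rceil$. Choose $\lambda_n\in[\mu_n,L\alpha]$ arbitrarily for $n\in S$, and put $\lambda_n=\mu_n$ for $n\notin S$. Then (1.4) converges strongly to $x^*=P_\Omega f(x^*)$.*

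*Proof.* Choose $\eta$ so small that (iii) and (iv) hold, $t_n\le1-\eta$, and $\mu_n\le(2-\eta)\alpha$. Every long index lies in $S$. Take $K_n=\lceil c_0L^8\rceil$. This number does not depend on $n$, so (3.1) follows from (1.5). □

Thus, for the parameters of Theorem 3.3 with $r_n$ constant and $\sum\alpha_n=\infty$, the schedule (3.14) converges for all data when $2\le L\le(K/c_0)^{1/8}$. It diverges for some data when $K\ge K_0$ and $L\ge c_1K^{1/8}$.

Letting the runs grow, we obtain an explicit schedule with unbounded steps.

**Corollary 3.5.** *Let the data be as in Theorem 3.1. Put $\alpha_n=1/(n+1)$, $\beta_n=\gamma_n=(1-\alpha_n)/2$, $s_n=t_n=1/2$, and $r_n=1$. Let $\lambda_n=k^{1/9}\alpha$ if $n=k^3$ for some $k\in\mathbb N$, and $\lambda_n=\alpha$ otherwise. Then (1.4) converges strongly to $x^*=P_\Omega f(x^*)$.*

*Proof.* Take $\eta=1/4$, and take $K_n=k$ for $n=k^3$. Then $c_0k^{8/9}\le K_n$ for large $k$, and $K_n\omega_n\le k^2/(k^3-k)\to0$. □

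When $\Theta=0$ and $\varphi=0$, we have $u_n=x_n$, and the bound for all steps improves further. The following result extends [6, Corollary 3.5].

**Corollary 3.6.** *Let $A$, $\{T_n\}$, and $f$ be as in Theorem 3.1, with $\Omega=\bigcap_nF(T_n)\cap\mathrm{VI}(A,C)\ne\emptyset$. Suppose that, for some $\eta\in(0,1/2)$, conditions* (i)–(iii) *hold, $t_n\in(0,1-\eta]$, and*
$$\eta\le\frac{\lambda_n}\alpha\le\frac{2(1+s_n)}{1+s_n^2}-\eta\quad\text{for all }n.$$
*Then the sequence given by $x_1\in C$ and*
$$\begin{gathered}y_n=s_nP_C(x_n-\lambda_nAx_n)+(1-s_n)x_n,\\x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nW_nP_C(y_n-\lambda_nAy_n)\end{gathered}$$
*converges strongly to $x^*=P_\Omega f(x^*)$.*

*Proof.* By Lemma 2.5(b), estimate (3.4) holds for every large $j$. The proof of Theorem 3.1 therefore applies with all indices treated as ordinary and with no runs. □

For $s_n=\sqrt2-1$, Corollary 3.6 admits every constant step in $(0,(1+\sqrt2)\alpha)$. By Theorem 3.2, the number $1+\sqrt2$ cannot be increased.
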